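# On Dense Orbits of Blahut's Algorithm for Countable Alphabets

Claude

*Autonomous unpublished manuscript*

*Abstract*—Csiszár observed that, for a countable reproducing alphabet, the distributions produced by Blahut's algorithm converge if the loss matrix satisfies a compactness condition and the optimum is unique. His argument needs a finite-divergence condition on the starting distribution. We show that without it the iterates can be dense in the set of all distributions. For every source with infinite support and finite entropy, and every fixed negative slope, there is a loss matrix satisfying compactness and uniqueness for which this happens for a residual set of starting distributions. The optimal value is finite, but the objective is necessarily infinite along these orbits. For the same matrix, starts that do satisfy Csiszár's condition can approximately follow any finite itinerary before converging.

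## I. INTRODUCTION

Csiszár [1] proved that the reproducing distributions $q^{(n)}$ in Blahut's algorithm [2] converge to an optimal one when the reproducing alphabet is finite. For a countable alphabet he proved convergence of the backward probabilities, given an optimum at finite divergence from $q^{(1)}$. He concluded by remarking that limit points of $q^{(n)}$ are optimal, so that compactness and uniqueness of the optimum give convergence of the whole sequence. This remark rests on convergence of the objective, which he had obtained under a finite-divergence proviso.

Such provisos remain in the later results of Csiszár and Tusnády [3], Kostina and Tuncel [4], and Chae, Martin, and Walker [5]. For a source with finite support, compactness and uniqueness do suffice; see also [6, Prop. 2]. Nonconvergent examples are known for mirror descent [7], [8], but they use specially designed mirror maps and problems with many minimizers.

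We shall show that, for a source with infinite support, compactness and uniqueness by themselves exclude no limit point at all. A single run of the unmodified algorithm can come arbitrarily close to every distribution on the reproducing alphabet.

## II. PRELIMINARIES

Fix a slope $s<0$ and a source distribution with $p_j>0$ for $j=1,2,\dots$. For a nonnegative loss matrix $(\rho_{jk})$, let $A$ have entries $a_{jk}=\exp(s\rho_{jk})$. We call source symbols *rows* and reproducing symbols *letters*. Put

$$\alpha_j(q)=\sum_k a_{jk}q_k,\qquad c_k(q)=\sum_j\frac{p_ja_{jk}}{\alpha_j(q)},\qquad F(q)=-\sum_jp_j\log\alpha_j(q).$$

The supporting line of slope $s$ to the $R(d)$ curve has intercept $F_s=\inf F$. Blahut's algorithm is

$$q^{(n+1)}=Tq^{(n)},\qquad (Tq)_k=q_kc_k(q). \tag{1}$$

Thus row $j$ divides its probability $p_j$ among the letters in proportion to $a_{jk}q_k$. Multiplying $q$, or a row of $A$, by a positive constant does not change $Tq$. The compactness condition of [1] is

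$$\{k:\rho_{jk}<C\}\text{ is finite for every }j\text{ and }C. \tag{2}$$

Let $\Delta$ be the set of distributions on the letters, with the $\ell^1$ norm $|\cdot|$. A set is *residual* if it contains a countable intersection of dense open sets. Vector inequalities are coordinatewise, $\mathbf 1_k$ is the point mass at $k$, and $I(\cdot\|\cdot)$ is the I-divergence.

We use two results of [1], both for positive $q^{(1)}$. First, with finitely many letters, $q^{(n)}$ converges to a minimizer of $F$. Second, with countably many letters, $F(q^{(n)})\to F_s$ provided that

$$F_s=\inf\{F(y):I(Ty\|q^{(1)})<\infty\}. \tag{3}$$

We also use the optimality conditions. If $x$ minimizes $F$ over the distributions on a set $S$ of letters and $F(x)<\infty$, then

$$c_k(x)\le1\ \text{ for }k\in S,\qquad x_k=0\ \text{ if }c_k(x)<1. \tag{4}$$

The first statement follows by differentiating toward $\mathbf 1_k$, using Fatou's lemma. The second then follows from $\sum x_kc_k(x)=1$. By strict concavity of the logarithm, all such minimizers have the same sums $\alpha_j$.

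Zero entries will be allowed in intermediate constructions. Consider pairs $(A,q)$ with entries in $[0,1]$ and all $\alpha_j(q)>0$. This property is preserved by (1). On these pairs, every fixed iterate is continuous with respect to entrywise convergence of $A$ and norm convergence of $q$. Indeed, the vector $(a_{jk}q_k/\alpha_j(q))_k$ is continuous in norm for each $j$, and dominated convergence applies to the sum over $j$.

## III. THE RESULT

*Theorem 1:* Let $p$ have infinite support and finite entropy, let $s<0$, and let $\mathcal N$ be an infinite set of positive integers. There is a loss matrix with finite nonnegative entries and a countable reproducing alphabet such that:

i) condition (2) holds, $F_s$ is finite, and exactly one distribution $q^*$ attains $F_s$;

ii) for a residual set of positive starting distributions, every member of $\Delta$ is the norm limit of a subsequence of $(q^{(n)})_{n\in\mathcal N}$.

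Lemma 1 shows how to steer a finite problem by small additions of mass. Lemma 2 shows that rare rows can supply those additions within the exact algorithm. We then define a family of matrices in which each row can be made worse by improving the next one, and apply Baire's theorem.

The successive displacement of letters resembles the heteroclinic motion of competing species [9]. The use of category to obtain dense orbits goes back to Birkhoff.

### A. Steering a finite block

A *block* consists of rows $1,\dots,M$, a finite set $K$ of letters, and positive entries. Put $P=p_1+\dots+p_M$, and let $T_0$ be the map (1) for the block with source $\tilde p_j=p_j/P$. Within a block, $\alpha_j$, $c_k$, and $F$ refer to this finite problem.

Choose $B\ge2$ such that

$$B^{-1}\le c_k(q)\le B,\qquad |c_k(q)-c_k(q')|\le B|q-q'| \tag{5}$$

for all $k\in K$ and all nonnegative $q,q'$ with norms in $[1,2]$. Put $R=15B^2$ and fix a distribution $x^0$ on $K$. For $0<\sigma\le1$, a *$\sigma$-path* of length $N$ is a sequence of positive vectors $x^1,\dots,x^N$ with

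$$x^1=x^0+u^1,\qquad x^{n+1}=T_0x^n+u^{n+1},$$

$$u^n\ge0,\qquad |u^n|\le\sigma,\qquad u^{n+1}\le2Ru^n. \tag{6}$$

Its *outcome* is $T_0x^N$. Let $Z(\sigma)$ consist of the distributions whose distance from the set of outcomes of $\sigma$-paths of length $N$ tends to zero as $N\to\infty$. This set is closed. It is mapped into itself by $T_0$, since a path can be extended with $u^{N+1}=0$.

*Lemma 1:* Let $x\in Z(\sigma)$, $\tau>0$, and $\sigma+5\tau\le1$. If a distribution $y$ on $K$ satisfies $y\ge(1-\tau)x$, then $T_0y\in Z(\sigma+5\tau)$.

*Proof:* By closedness we may assume that the inequality is strict in every coordinate. For each large $N$ there is then a $\sigma$-path of length $N-1$ whose outcome $x'$ satisfies $y\ge(1-\tau)x'$. Put $v=(1+3\tau)y-x'$. Then $v\ge\tau x'$ and $|v|=3\tau$, so that $|v|x'_k\le3v_k$.

Add $R^{n-N}v$ to $u^n$ for every $n<N$. Call the new path $\bar x^n$, and put $D^n_k=|\bar x^n_k-x^n_k|$. By (5),

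$$|(T_0\bar x^n)_k-(T_0x^n)_k|\le BD_k^n+Bx_k^n|D^n|. \tag{7}$$

Summing over $k$ gives $|D^{n+1}|\le3B|D^n|+R^{n+1-N}|v|$, and hence $|D^n|\le2R^{n-N}|v|$. The lower bound in (5) gives $x^n_k\le B^{N-n}x'_k$. Iterating (7), we obtain

$$
\begin{aligned}
|(T_0\bar x^{N-1})_k-x'_k|
&\le\sum_{n<N}B^{N-n}\bigl(R^{n-N}v_k+x_k^n|D^n|\bigr)\\
&\le(v_k+2|v|x'_k)\sum_{l\ge1}(B^2/R)^l\le v_k/2.
\end{aligned}
$$

Therefore $u^N=(1+3\tau)y-T_0\bar x^{N-1}$ lies between $v/2$ and $3v/2$. The preceding addition was at least $v/R$. Appending $u^N$ thus gives a $(\sigma+5\tau)$-path of length $N$, and its outcome is $T_0y$. ∎

Call $S\subset K$ *attainable* if, for every $\sigma\in(0,1]$, some member of $Z(\sigma)$ is supported in $S$. The support of $x^0$ is attainable: $T_0^Nx^0$ converges by [1], and we may take $u^n=0$ for $n>1$ and let $u^1$ tend to zero sufficiently fast with $N$.

*Displacement rule:* If $S$ is attainable, $S\subset S'\subset K$, and every minimizer of $F$ on $S'$ is supported in $S''$, then $S''$ is attainable.

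To see this, take $x\in Z(\sigma/2)$ supported in $S$. Let $y$ be its mixture with the uniform distribution on $S'$, the latter having weight $\sigma/10$. By Lemma 1, $T_0^ny\in Z(\sigma)$ for all $n\ge1$. By [1], these iterates converge to a minimizer on $S'$.

### B. Realizing a path

*Lemma 2:* Let a block and $x^0$ be given, with $P\ge1-\varepsilon$ and $0<\varepsilon<1/4$. There is a $\sigma>0$ with the following property. For every $\sigma$-path, of any length $N$, the block can be extended to a nonnegative matrix with all rows and finitely many new letters, the new letters having zero entries in rows $1,\dots,M$, so that some distribution $q^{(1)}$ has all $\alpha_j(q^{(1)})>0$ and satisfies

$$|q^{(1)}-x^0|\le8\varepsilon,\qquad |q^{(N+1)}-T_0x^N|\le3\varepsilon. \tag{8}$$

*Proof:* All rows chosen below are distinct and lie beyond $M$. They exist because $p_j\to0$.

For each $k\in K$ choose two *clock rows*, with probabilities $w_k$ and $w'_k$. Next choose *control rows* with probabilities $\pi'_k<w'_k/(4B^2)$, and put $\delta=\min_k\pi'_k/2$. Then choose further control rows with probabilities $\pi_k<\delta w_k/(8BR)$. Set

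$$\sigma=\min\{\varepsilon,\ \min_k\pi_k/2\},\qquad \lambda=P+\delta\le1.$$

We shall make the masses on $K$ follow $\lambda x^n$.

*The required masses.* Fix $k$ and $n<N$, drop the subscript $k$, and write $x=x^n_k$, $u=u_k^{n+1}$, and $t=(T_0x^n)_k$. The block rows give letter $k$ the mass $Pt$, so its two control rows must together give $\delta t+\lambda u$. A row of probability $\pi$ with entry $1$ at $k$ gives

$$J=\frac{\pi\lambda x}{\lambda x+\beta}, \tag{9}$$

where $\beta$ is the contribution of the other letters to that row's sum $\alpha$.

For the row of probability $\pi$, put $\beta_+=2B\pi/\delta$ and require

$$J=\max\Bigl\{\lambda u,\ \frac{\pi\lambda x}{\lambda x+\beta_+}\Bigr\}.$$

By (6), $u\le2Rx$ and $\lambda u\le\pi/2$. Hence the solution of (9) satisfies $\pi/(4R)\le\beta\le\beta_+$. Also $0\le J-\lambda u\le\delta x/(2B)$.

The row of probability $\pi'$ must give $J'=\delta t+\lambda u-J$. Since $x/B\le t\le\min(Bx,1)$,

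$$\delta x/(2B)\le J'\le\min(\delta Bx,\ \pi'/2).$$

Its value of $\beta$ therefore lies in $[\lambda\pi'/(2\delta B),\ 2B\lambda\pi'/\delta]$.

Now let $\pi,w$ denote the probabilities of either control row and its clock row. In both cases the required values $\beta^1,\dots,\beta^{N-1}$ lie in an interval $[\beta_-,\beta_+]$ with

$$\pi\beta_+<w\beta_-. \tag{10}$$

*Producing these values.* For each control row define, recursively for $n<N$,

$$m^n_n=w,\qquad \sum_{i\le n}h_im_i^n=\beta^n,\qquad m_i^{n+1}=\frac{\pi h_im_i^n}{\lambda x_k^n+\beta^n}\quad(i\le n). \tag{11}$$

The middle equation determines $h_n$. We have $\sum_{i<n}m_i^n\le\pi$, so (10) gives $0<h_n\le\beta_+/w$ by induction. Put $h_N=0$.

Introduce letters $g_1,\dots,g_N$ for this control row, and let $b>0$ be small. The control row has entry $1$ at $k$ and $h_i$ at $g_i$. Its clock row has entry $b^{-2i}$ at $g_i$. All other entries of these two rows, and of these letters, are zero. One further letter has entry $1$ in every unused row beyond $M$ and zero elsewhere; all other letters have zero entries in those rows.

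Start with masses $\lambda x^1$ on $K$, mass $wb^{(i-1)^2}$ on $g_i$, and mass $\varepsilon$ on the further letter. We claim that at each step $n\le N$, as $b\to0$,

- the masses on $K$ tend to $\lambda x^n$;
- the mass of $g_i$ tends to $m_i^n$ for $i<n$;
- the mass of $g_i$ is asymptotic to $wb^{(i-n)^2}$ for $i\ge n$.

This holds for $n=1$. Assume it for some $n<N$. In a clock row, the terms of $\alpha$ with $i\le n$ are $O(b^{-2n})$. Those with $i>n$ are asymptotic to

$$wb^{(i-n)^2-2i}=wb^{-2n-1}\,b^{(i-n-1)^2}.$$

The clock row therefore gives $o(1)$ to $g_i$ for $i\le n$, and asymptotically $wb^{(i-n-1)^2}$ for $i>n$.

In a control row, $\alpha$ tends to $\lambda x^n_k+\beta^n$ by (11). In the limit this row gives the required mass (9) to $k$, and $m_i^{n+1}$ to $g_i$ for $i\le n$. For $i>n$ it gives $O(b^{(i-n)^2})$, which is negligible beside the clock row's contribution. The claim follows.

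Fix $b$ small and normalize the starting vector, which does not affect later iterates. Its total mass was at most $1+3\varepsilon$, so $q^{(1)}\ge(1-4\varepsilon)x^0$. At step $N+1$, the block rows contribute a vector arbitrarily close to $PT_0x^N$, and the other rows contribute total mass $1-P$. This proves (8). ∎

### C. A family of loss matrices

Put $\gamma_j=p_{j+1}/4$ and $\kappa_1=1/8$. Recursively choose positive integers $r_j$ and numbers $\kappa_{j+1}$ with

$$(1+\gamma_j)^{-r_j}\le\kappa_j/4,\qquad \kappa_{j+1}=2^{-r_j}\gamma_j/4. \tag{12}$$

For each *level* $j\ge1$ and *rank* $\ell\ge0$, introduce letters with the following *prescribed* entries.

| Letter | Row $j$ | Row $j+1$ |
|---|---|---|
| $e_j^\ell$ | $2^{-\ell}$ | not prescribed |
| $d_j^\ell$ | $2^{-\ell}\kappa_j$ | not prescribed |
| $f_{j,i}^\ell$, $1\le i\le r_j$ | $2^{-\ell}(1+\gamma_j)^{-i}$ | $2^{-\ell}2^i\kappa_{j+1}$ |

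Add *spare* letters $z_1,z_2,\dots$, with no prescribed entries. Let $\mu_i\le1/8$ be the least prescribed entry of rank $0$ in row $i$. All entries not prescribed are *free*, subject to

$$
0\le a_{ik}\le
\begin{cases}
2^{-\ell}p_i\mu_i\gamma_j/4,&k\text{ of level }j\text{ and rank }\ell,\\
2^{-r}p_i,&k=z_r.
\end{cases} \tag{13}
$$

Let $\mathcal A$ be the set of these matrices, with the product topology.

A column of rank $\ell$ has sum at most $2^{-\ell}\cdot17/16$. Every column other than the $e_j^0$ has sum less than $1$. For $f^0_{j,i}$ this follows from $(1+\gamma_j)^{-1}+\gamma_j/2<1$, and the other cases are immediate.

*Lemma 3:* Every positive matrix in $\mathcal A$ satisfies part i) of Theorem 1, and for it $F(q^n)\to F_s$ implies $q^n\to q^*$.

*Proof:* Since $\gamma_j\to0$, each row has only finitely many entries above any positive number. This is (2). Giving mass $p_j$ to $e^0_j$ shows that $F_s\le H(p)<\infty$.

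A minimizing sequence has a subsequence converging coordinatewise to a vector $q$ of mass at most $1$. By (2) the sums $\alpha_j$ converge too, and Fatou's lemma gives $F(q)\le F_s$. The mass must be $1$, as otherwise normalization would give a value below $F_s$. Hence $q$ is a minimizer, and the subsequence converges in norm.

At any minimizer, (4) for $e_j^0$ gives $p_j/\alpha_j\le1$. Each $c_k$ is then at most its column sum, so the minimizer is supported on the $e_j^0$. Two minimizers have the same sums $\alpha_j$, so their difference $h$ satisfies

$$|h_j|\le\sum_{i\ne j}a_{j,e_i^0}|h_i|.$$

Summing over $j$ and using (13) gives $|h|\le|h|/16$. Thus $h=0$. ∎

*Lemma 4:* Let $O\subset\mathcal A\times\Delta$ be nonempty and open, let $y\in\Delta$ have finite support, and let $\varepsilon>0$. For every sufficiently large $N$ there is a pair $(A,q^{(1)})\in O$ with all $\alpha_j(q^{(1)})>0$ and $|q^{(N+1)}-y|\le10\varepsilon$.

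*Proof:* Decreasing $\varepsilon$ if necessary, assume $\varepsilon<1/4$ and choose a finitely supported $x^0$, a finite set $K_0$ of letters, an integer $m$, and positive values for the free entries of $K_0$ in rows $1,\dots,m$, so that $O$ contains every pair having these entries and $|q^{(1)}-x^0|\le8\varepsilon$. By enlarging $K_0$ and $m$ we arrange that

- $K_0$ contains the supports of $x^0$ and $y$, and the letters $e_1^0,\dots,e_m^0$;
- all prescribed entries of $K_0$ lie in rows $1,\dots,m$;
- $p_1+\dots+p_m\ge1-\varepsilon$.

Take a spare letter $z=z_r\notin K_0$. Choose $0<\theta\le2^{-r}$ no larger than half the least entry of $K_0$ in rows $1,\dots,m$. Choose an integer $L$ with $2^L>4/\theta$, and put $M=m+L$.

Our block has rows $1,\dots,M$. Its letter set $K$ consists of $K_0$, the letter $z$, and all letters of rank at most $L$ whose prescribed entries lie in these rows. Put $a_{iz}=\theta p_i$ for $i\le M$. Give all remaining free entries of the block a common small value $\eta>0$, consistent with (13).

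*Step 1: The following sets are attainable:*

$$S_\ell=\{e_j^\ell:j\le m+\ell\}\cup\{d_{m+1+i}^{\,i}:\ell\le i<L\},\qquad 0\le\ell\le L.$$

We apply the displacement rule finitely many times. Each time we add letters to the current set and show that $c_k<1$, at every minimizer on the enlarged set, for the letters to be removed.

In each enlarged set, every row $i\le M$ has a prescribed entry of at least $2^{-L}\mu_i$. By (4), $\tilde p_i/\alpha_i\le2^L/\mu_i$. The entries set to $\eta$ therefore contribute $O(\eta)$ to any $c_k$, uniformly over the minimizers. We omit this term from the bounds below and take $\eta$ small enough to keep all of them below $1$.

The set $K_0$ is attainable. At a minimizer on $K_0\cup S_0$ we have $\tilde p_i/\alpha_i\le1$ for $i\le m$. For $k\in K_0\setminus S_0$ this gives $c_k\le\sum_{i\le m}a_{ik}<1$. Thus $S_0$ is attainable.

We pass from $S_\ell$ to $S_{\ell+1}$ by making the replacements

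$$\{e_j^\ell,\ d_{j+1}^\ell\}\ \longrightarrow\ \{d_j^\ell,\ e_{j+1}^{\ell+1}\},\qquad j=m+\ell,\ m+\ell-1,\dots,1, \tag{14}$$

and finally replacing $d_1^\ell$ by $e_1^{\ell+1}$. Throughout this passage all letters present have rank at least $\ell$, and every row $i\le m+\ell+1$ has a prescribed entry of at least $2^{-\ell}\mu_i$. By (4) and (13), the free entries of a letter of level $j$ and rank $\ell$ contribute at most $\gamma_j/4\le1/16$ to its $c_k$.

To carry out (14), add $f^\ell_{j,1},\dots,f^\ell_{j,r_j}$ one at a time. When $f^\ell_{j,i}$ has just been added, let $X$ and $Y$ be the contributions of rows $j$ and $j+1$ to its $c_k$ at a minimizer. Then $X+Y\le1$. This letter has the largest entry in row $j+1$ among those present, so $Y\ge\tilde p_{j+1}\ge4\gamma_j$. Its predecessor, which is $f^\ell_{j,i-1}$ if $i>1$ and $e_j^\ell$ if $i=1$, has

$$c_k\le(1+\gamma_j)X+\frac Y2+\frac{\gamma_j}4\le1+\frac{5\gamma_j}4-\frac Y2\le1-\frac{3\gamma_j}4,$$

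and is removed. When $i=1$ we also remove $d_{j+1}^\ell$, which has $c_k\le Y/2+1/16\le9/16$.

Next add $d_j^\ell$ and $e_{j+1}^{\ell+1}$. By (12), the two prescribed entries of $f^\ell_{j,r_j}$ are at most $1/4$ and $1/8$ times theirs, respectively. By (4) it has $c_k\le1/4+1/8+1/16$, and is removed. This completes (14).

Finally, adding $e_1^{\ell+1}$ removes $d_1^\ell$, for which $c_k\le1/4+1/16$. The resulting set is $S_{\ell+1}$.

*Step 2: $\mathbf 1_z\in Z(\sigma)$ for every $\sigma$.* For $k\in S_L$,

$$c_k(\mathbf 1_z)=\frac1{P\theta}\sum_{i\le M}a_{ik}\le\frac{4\cdot2^{-L}}\theta<1.$$

Jensen's inequality gives $F(x)-F(\mathbf 1_z)\ge-\log\sum_kx_kc_k(\mathbf 1_z)$. Hence $\mathbf 1_z$ is the only minimizer on $S_L\cup\{z\}$, and the displacement rule applies.

*Step 3: $y^0=(1-3\varepsilon)y+3\varepsilon\mathbf 1_z$ lies in every $Z(\sigma)$.* By Sinkhorn's theorem [10], a finite positive matrix can be scaled by positive row and column factors to have any given positive row and column sums with equal totals. Apply this to the columns in the support of $y^i$, with row sums $\tilde p$ and column sums $y^i$. The normalized column factors form a distribution $y^{i+1}$, with the same support, such that $T_0y^{i+1}=y^i$. This defines $y^1,y^2,\dots$.

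Put $\xi_i=1-y^i_z$. In rows $1,\dots,m$, every entry of $K_0$ is at least twice that of $z$. Therefore $\xi_i\ge(1-\varepsilon)\,2\xi_{i+1}/(1+\xi_{i+1})$, or equivalently

$$\frac1{\xi_{i+1}}-\frac1{1-2\varepsilon}\ \ge\ 2(1-\varepsilon)\Bigl(\frac1{\xi_i}-\frac1{1-2\varepsilon}\Bigr).$$

Since $\xi_0=1-3\varepsilon$, it follows that $\xi_i\to0$. For large $i$ we have $y^i\ge(1-\sigma/10)\mathbf 1_z$, while $\mathbf 1_z\in Z(\sigma/2)$. Lemma 1 gives $y^{i-1}\in Z(\sigma)$, and invariance under $T_0$ gives $y^0\in Z(\sigma)$.

*Step 4: Realization.* Take $\sigma$ from Lemma 2. For every large $N$ there is a $\sigma$-path of length $N$ whose outcome is within $\varepsilon$ of $y^0$, and so within $7\varepsilon$ of $y$. Apply Lemma 2, taking spare letters outside $K$ as the new letters.

Beyond row $M$, all entries of these finitely many letters and of $K$ are free. Multiply each such row by a small positive factor so that (13) holds. Set all free entries not yet assigned to zero, and give all other letters starting mass zero. These operations do not change the iterates. By (8), the resulting pair lies in $O$ and has the required property. ∎

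### D. Proof of Theorem 1

The space $\mathcal A\times\Delta$ is separable and completely metrizable. The pairs in which $A$ and $q^{(1)}$ are positive form a dense $G_\delta$ subset $G$.

Fix a finitely supported distribution $y$ with rational coordinates and an integer $r\ge1$. Consider the pairs in $G$ for which $|q^{(n)}-y|<1/r$ for some $n\in\mathcal N$. By the continuity noted in Section II, they form an open subset of $G$. By Lemma 4 with $N+1\in\mathcal N$, and the same continuity, this subset is dense.

The intersection over all $y$ and $r$ is therefore residual in $\mathcal A\times\Delta$. By the Kuratowski–Ulam theorem [11, Thm. 8.41], a residual set in such a product has residual sections over a residual set of first coordinates. Choose a positive $A$ whose section is residual, and put $\rho_{jk}=s^{-1}\log a_{jk}$.

Part i) is Lemma 3. For $q^{(1)}$ in the section, $\{q^{(n)}:n\in\mathcal N\}$ is dense in $\Delta$. Since $\Delta$ has no isolated points, part ii) follows. ∎

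*Corollary:* The loss matrix just obtained has the following properties.

a) For the starts in part ii), each sequence $\alpha_j(q^{(n)})$ has all of $[0,1]$ as its set of limit points. For no letter do the backward probabilities converge to the optimal ones.

b) Every continuous $V:\Delta\to\mathbb R$ with $V(Tq)\le V(q)$ for all $q$ is constant.

c) Let $y_0,\dots,y_r\in\Delta$ and $\varepsilon>0$. There is a positive $q^{(1)}$ within $\varepsilon$ of $y_0$, with $I(q^*\|q^{(1)})$ and $F(q^{(1)})$ finite, whose iterates come within $\varepsilon$ of $y_1,\dots,y_r$ in this order and then converge to $q^*$.

*Proof:* a) The entries of each row have maximum $1$ and infimum $0$, which gives the first statement. The backward probabilities for letter $k$ are $p_ja_{jk}/(\alpha_jc_k)$. The ratio of those for $j=1$ and $j=2$ is a constant multiple of $\alpha_2/\alpha_1$. It has different values at $\mathbf 1_{e^0_1}$ and $\mathbf 1_{e^0_2}$, so it has no limit. The optimal backward probabilities are all positive, and the second statement follows.

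b) Along a dense orbit the monotone sequence $V(q^{(n)})$ has every value of $V$ as a limit point.

c) Take a positive start $q$ close to $y_0$ with a dense orbit. It makes the required visits in finitely many steps. By continuity, so does $(1-t)q+tq^*$ for small $t>0$. For this start, $I(q^*\|q^{(1)})$ and $F(q^{(1)})-F_s$ are at most $\log(1/t)$. Since $Tq^*=q^*$, condition (3) holds, and Lemma 3 gives convergence. ∎

## IV. DISCUSSION

The finite-divergence hypotheses in [1] cannot be replaced by compactness and uniqueness, either in the theorem on backward probabilities or in the concluding remark. By part b) of the Corollary, no norm-continuous quantity, such as the variation or Hellinger distance from $q^*$, can in general take over the role of $I(q^*\|q^{(n)})$ as a monotone measure of progress. Part c), with $y_0=q^*$, shows that even under the hypotheses of [1] a start arbitrarily near the unique optimum can travel anywhere before returning.

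Along the dense orbits, $F(q^{(n)})=\infty$ for every $n$, and this is unavoidable. Suppose that $x=q^{(n)}$ is positive and $F(x)<\infty$. For $0<t<1$ and a finite set $K$ of letters, put

$$y=(1-t)\,q^*|_K+\bigl(1-(1-t)q^*(K)\bigr)x.$$

Then $tx\le y\le Cx$ for some $C$. Hence $Ty\le(C/t)Tx$ and $I(Ty\|q^{(n+1)})<\infty$. As $K$ increases to the whole alphabet, dominated convergence gives

$$F(y)\to F\bigl((1-t)q^*+tx\bigr)\le F_s-\log(1-t).$$

Thus (3) holds from step $n+1$, and compactness and uniqueness force convergence. For a source with finite support $F$ is finite everywhere, so the assumption of infinite support in Theorem 1 is necessary.

Our loss matrix depends on $p$, $s$, and $\mathcal N$, and its free entries are obtained by a category argument. We do not know whether one matrix can serve for all slopes, or whether dense orbits occur for a familiar loss such as squared error.

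## REFERENCES

[1] I. Csiszár, "On the computation of rate-distortion functions," *IEEE Trans. Inform. Theory*, vol. IT-20, pp. 122–124, 1974.

[2] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inform. Theory*, vol. IT-18, pp. 460–473, 1972.

[3] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statist. Decisions*, suppl. issue 1, pp. 205–237, 1984.

[4] V. Kostina and E. Tuncel, "Successive refinement of abstract sources," arXiv:1707.09567, 2017.

[5] M. Chae, R. Martin, and S. G. Walker, "Applications of an algorithm for solving Fredholm equations of the first kind," arXiv:1709.02695, 2017.

[6] M. Chae, R. Martin, and S. G. Walker, "Fast nonparametric near-maximum likelihood estimation of a mixing density," arXiv:1712.03852, 2017.

[7] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, vol. 195, pp. 553–603, 2022.

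[8] W. Li and K. Wei, "Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample," arXiv:2610.19853, 2026.

[9] R. M. May and W. J. Leonard, "Nonlinear aspects of competition between three species," *SIAM J. Appl. Math.*, vol. 29, pp. 243–253, 1975.

[10] R. Sinkhorn, "Diagonal equivalence to matrices with prescribed row and column sums," *Amer. Math. Monthly*, vol. 74, pp. 402–405, 1967.

[11] A. S. Kechris, *Classical Descriptive Set Theory*. New York: Springer, 1995.
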